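\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\PP{\mathbb P}\def\EE{\mathbb E}\def\RR{\mathbb R}\def\FF{\mathbb F}\def\QQ{\mathbb Q}
\def\cF{\mathcal F}\def\cU{\mathcal U}\def\cT{\mathcal T}\def\cK{\mathcal K}
\def\cP{\mathcal P}\def\cE{\mathcal E}\def\cN{\mathcal N}\def\cO{\mathcal O}
\def\cC{\mathcal C}\def\cG{\mathcal G}\def\cM{\mathcal M}
\def\ve{\varepsilon}\def\one{\mathbf 1}
\def\JS{J^{\mathrm S}}\def\JT{J^{\mathrm{team}}}
\DeclareMathOperator{\im}{im}\DeclareMathOperator{\tr}{tr}

\begin{document}

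\title[Followers as witnesses]{Followers as witnesses: a criterion for the team value in linear-quadratic partially observed Stackelberg games with multiple followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear-quadratic Stackelberg stochastic differential game with constant drift and sensor matrices. The leader commits to a strategy with memory on a noisy output. Better informed followers, who share one filtration, play an open-loop Nash equilibrium selected by the leader. There are no messages and no payments. We prove that the leader's value equals the team value, which she would obtain by dictating the followers' controls, under three algebraic conditions: she can affect each follower's cost, the transfer matrix from each follower to her sensor is left invertible, and no follower can reproduce the effect of all the others on the sensor through a proper filter. This holds for every horizon and every noise level. If the state noise can imitate some input of each follower, the conditions are also necessary for the equality to hold for all costs of the leader. They always fail for a single follower. Our exact equilibria use threats of infinite expected cost off the equilibrium path, and bounded strategies give the same outcomes as $\ve$-equilibria. As an application, we determine which position sensors allow a leader robot to command a formation of self-interested robots.
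\end{abstract}

\maketitle

\section{Introduction}

The vehicle at the head of a formation often knows less than those behind it. It may carry one poor sensor, while the other vehicles pool their measurements. If these vehicles also pursue their own objectives, the leader has two difficulties. She must estimate the state, and she must induce the others to do what she wants, although she cannot see what they do and can influence them only by her own motion. This paper determines when the second difficulty costs her nothing.

The standard model of such a hierarchy is the Stackelberg differential game. Its stochastic linear-quadratic (LQ for short) theory was developed by Yong \cite{Y02}, and versions with asymmetric or noisy information were treated in \cite{SWX16,ZS22,LMFZ22}. Our starting point is the work of Li, Hu, Shi and Zheng \cite{LHSZ24}, who proposed an information structure with two features: the followers know more than the leader, and all of them know the same thing. They consider open-loop controls and leave closed-loop controls and memory effects for future work. We keep their information structure and let the leader react to her observation. The second feature then turns out to be decisive.

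Strategies with memory are well understood when deviations can be seen. In deterministic games a leader who observes the state can often enforce her team optimum \cite{BS79,BO80,PC80}. There are stochastic counterparts in which she has access to the follower's action \cite{B84}. Noise changes the picture. Bensoussan, Chen and Sethi \cite{BCS15} derived a maximum principle for memoryless closed-loop strategies, and L\"u, Ma and Wang \cite{LMW26} studied time-consistent linear feedbacks. Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"i \cite{HHHP24} treated full memory, with one follower and an exactly observed state, by stochastic target methods. In their example, a leader who sees the noise obtains the first best, and a leader who sees only the state does not. A similar obstruction is familiar in contract theory. Mirrlees \cite{M99} approached the first best by severe penalties on rare events, but Holmstr\"om and Milgrom \cite{HM87} showed that an agent who watches the signal in real time defeats such schemes. Our leader sees neither the noise nor the state, and our followers do watch her signal.

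We use two ideas from other fields. Agents with common information can be made to check one another, provided that the principal can collect reports from them \cite{Ma88,Mas99}. Over a Gaussian channel with feedback, a sender can suppress errors by strong corrections that are rarely needed \cite{GN10,PPV11}. In our game nobody can send a report. Everything must pass through the plant and the noisy sensor, where the follower being checked can interfere. The problem is to decide when he can afford to do so.

Call a follower \emph{exposed} if the leader's control can affect his cost, and \emph{visible} if every change of his control changes the sensor signal. Call him \emph{dominant} if he can reproduce the effect of all the other followers on the sensor through a proper filter. These are algebraic conditions on constant matrices (Definition \ref{def}). Our contributions are the following.

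\begin{enumerate}
\item[{\bf (i)}] If every follower is exposed and visible and none is dominant, then every outcome compatible with the players' information is a limit of exact equilibrium outcomes. Hence the leader's value is the team value. If the state noise can imitate some input of each follower, these conditions are also necessary for the two values to agree for all costs of the leader (Theorem \ref{main}). For generic matrices, with no more sensor channels than states, they say that there are at least two followers and that each has fewer inputs than the sensor has channels. No smallness condition and no solvability of a Riccati equation is assumed.

\item[{\bf (ii)}] The proof constructs a sequence of alarms. In equilibrium, one follower prevents each false alarm about another with probability one, at arbitrarily small total energy. A follower who has visibly deviated would need infinite expected energy to prevent the alarms about himself (Theorem \ref{cert}).

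\item[{\bf (iii)}] Under the conditions in (i), bounded strategies support the same outcomes as $\ve$-equilibria (Theorem \ref{bounded}). If visibility is dropped and the followers' game in their invisible inputs is solvable, then only those inputs impose incentive constraints on the leader (Theorem \ref{invisible}).

\item[{\bf (iv)}] For double-integrator robots with noisy accelerations and a position sensor, the criterion becomes a condition on the graph and on the ranges of the sensor matrices. In the plane, three suitable scalar channels suffice for any $N\ge2$ followers linked to the leader, and two never do (Corollary \ref{formation}).
\end{enumerate}

Three conventions apply throughout. The followers' controls are open-loop processes adapted to their common filtration, as in \cite{LHSZ24}. The leader selects among their equilibria. Her value is an infimum, and we do not claim that it is attained.

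Section \ref{s2} formulates the game. Section \ref{s3} constructs the leader's strategies and solves the followers' problem against them. Section \ref{s4} solves the leader's problem, Section \ref{s5} treats formation control, and Section \ref{s6} concludes. The Appendix contains the facts on transfer matrices that we need.

\section{Problem Formulation}\label{s2}

Fix $T>0$. Let $W$ and $V$ be independent standard Brownian motions of dimensions $l_1$ and $l$, and let $\FF=\{\cF_t\}$ be their augmented filtration. We write $|x|_Q^2=\langle Qx,x\rangle$, and $\|\cdot\|$ for the norm of $L^2(\Omega\times[0,T])$. For $0\le i\le N$, let $\cU_i$ be the space of $\FF$-progressive $\RR^{m_i}$-valued processes of finite norm, where $m_i\ge1$. Put $\cU=\cU_1\times\dots\times\cU_N$.

The leader's control is $v$ and the followers' controls are $u=(u_1,\dots,u_N)\in\cU$. The state $X\in\RR^n$ and the leader's observation $Y\in\RR^l$ satisfy
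\begin{equation}\label{state}
\left\{
\begin{aligned}
dX_t&=\Big[AX_t+B_0v(t)+\sum_{j=1}^NB_ju_j(t)\Big]dt+\sigma(t)dW_t+\rho(t)dV_t,&X_0&=x_0,\\
dY_t&=HX_t\,dt+dV_t,&Y_0&=0.
\end{aligned}\right.
\end{equation}
Any constant nonsingular level of sensor noise can be brought to this form by rescaling $Y$.

\begin{remark}
The model includes partially observed followers. Suppose that the physical state $\mathbf X$ has the linear drift above and the noise $C_0dW^0+C_1dW^1+C_2dW^2$, with independent Brownian motions $W^0,W^1,W^2$. The leader observes $dY=H\mathbf X\,dt+dW^2$. The followers observe $Y$, a further signal $dY_1=f_1\mathbf X\,dt+dW^1$, and the controls applied. Their filtration is then that of the two uncontrolled observations. By Kalman--Bucy theory \cite{Ben92}, their estimate $X$ satisfies \eqref{state}, where $(W,V)$ is their innovation process,
\[
\sigma=\Sigma f_1^\top+C_1,\qquad \rho=\Sigma H^\top+C_2,
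\]
and $\Sigma$ is the error covariance. The error $\mathbf X_t-X_t$ is independent of $\cF_t$ and unaffected by the controls. So replacing $\mathbf X$ by $X$ changes each quadratic cost by a constant.
\end{remark}

The leader can subtract the effect of her own control. Put $\chi^v_t=\int_0^te^{A(t-t')}B_0v(t')dt'$, and
\[
x^u=X-\chi^v,\qquad Z^u_t=Y_t-\int_0^tH\chi^v_{t'}dt'=\int_0^tHx^u_{t'}dt'+V_t.
\]
Neither process depends on $v$, and
\begin{equation}\label{Z}
Z^u_t=Z^0_t+\sum_{j=1}^N\int_0^t(\cT_ju_j)(t')dt',\qquad
(\cT_j\delta)(t)=\int_0^tHe^{A(t-t')}B_j\delta(t')dt'.
\end{equation}
A \emph{strategy} of the leader is a nonanticipative Borel map $\gamma:[0,T]\times C([0,T];\RR^l)\to\RR^{m_0}$ such that $\int_0^T|\gamma(t,Z^u)|^2dt<\infty$ a.s.\ for every $u\in\cU$. It produces the control $v=\gamma(Z^u)$. This covers every causal feedback of $Y$ whose loop can be solved causally and measurably path by path; compare \cite{GL13}. The strategies built in Section \ref{s3} use, on each interval of a partition of $[0,T)$, only observations made before that interval. They can therefore also be written as feedbacks of $Y$.

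The cost functionals of the followers and of the leader are
\begin{align*}
J_i(v,u)&=\EE\Big\{\int_0^T\big(|X-X_i^d|^2_{Q_i}+|u_i|^2_{R_i}\big)dt+|X_T-X_i^d(T)|^2_{G_i}\Big\},\qquad 1\le i\le N,\\
J_0(v,u)&=\EE\Big\{\int_0^T\Big(|X-X_0^d|^2_{Q_0}+|v|^2_{R_0}+\sum_{j=1}^N|u_j-u_j^d|^2_{R_{0j}}\Big)dt+|X_T-X_0^d(T)|^2_{G_0}\Big\}.
\end{align*}
We always assume (A1) and (A2) below. Assumption (A3) is used only for necessity.
\begin{enumerate}
\item[{\bf (A1)}] The matrices $A,B_0,\dots,B_N,H$ and the vector $x_0$ are constant. The functions $\sigma,\rho$ are deterministic, measurable and bounded.
\item[{\bf (A2)}] All weights are constant and symmetric, and $Q_i,G_i\ge0$, $R_i>0$ for $i\ge1$. The references $X_i^d$ are deterministic and continuous, and the $u_j^d$ are deterministic and square integrable. The leader's weights may be indefinite.
\item[{\bf (A3)}] For each $i\ge1$ there are deterministic square integrable functions $d_i\ne0$ and $\theta_i$ such that $B_id_i=\sigma\theta_i$.
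\end{enumerate}
For example, (A3) holds if $\sigma$ is constant of rank $n$, or if one actuator of each follower is disturbed by its own component of $W$.

For $i\ge1$ write $J_i(\gamma;u)=J_i(\gamma(Z^u),u)\in[0,\infty]$. A profile $u\in\cU$ is an \emph{$\ve$-equilibrium} for $\gamma$ if $\gamma(Z^u)\in\cU_0$ and
\[
J_i(\gamma;u)\le J_i(\gamma;u_i',u_{-i})+\ve\qquad\text{for all }1\le i\le N,\ u_i'\in\cU_i.
\]
Its \emph{outcome} is $(\gamma(Z^u),u)$. An \emph{equilibrium} is a $0$-equilibrium, and $\cE$ denotes the set of equilibrium outcomes of all strategies. Let $\cP$ be the set of all $(v,u)\in\cU_0\times\cU$ such that $v$ is progressive for the completed filtration of $Z^u$. The leader's value and the team value are
\[
\JS=\inf_{\cE}J_0,\qquad \JT=\inf_{\cP}J_0.
\]
Clearly $\JS\ge\JT$. In the team problem the leader keeps her noisy sensor, and only the followers' incentives are removed.

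Let $\cC=\im[B_0,AB_0,\dots,A^{n-1}B_0]$ be the leader's controllable subspace, and let
\[
\Phi_i(s)=H(sI-A)^{-1}B_i.
\]
A rational matrix is \emph{proper} if it is bounded as $s\to\infty$.

\begin{definition}\label{def}
Follower $i$ is \emph{exposed} if $\cC\not\subset\ker Q_i\cap\ker G_i$. He is \emph{visible} if $\Phi_i$ has full column rank over the field of rational functions. He is \emph{dominant} if for every follower $j$ there is a proper rational matrix $\Psi_j$ with $\Phi_j=\Phi_i\Psi_j$.
\end{definition}

A single follower is always dominant. Properness matters: if $\Phi_1=\mathrm{diag}(s^{-1},s^{-2})$ and $\Phi_2=\mathrm{diag}(s^{-2},s^{-1})$, then both matrices are invertible but neither follower is dominant.

\section{The Followers' Problem}\label{s3}

In this section every follower is exposed and none is dominant. We first build a test of the observation that one follower can influence much more cheaply than another.

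Fix a follower $i$. By Lemma \ref{algebra} there are a follower $j\ne i$, a unit vector $e\in\RR^{m_j}$, an integer $r\ge1$ and a proper rational row $\ell$ with $|\ell(\infty)|=1$ such that, as $s\to\infty$,
\begin{equation}\label{ell}
\ell\Phi_je=c\,s^{-r}+O(s^{-r-1}),\quad c\ne0,\qquad \ell\Phi_i=O(s^{-r-1}).
\end{equation}
We call $j$ the \emph{witness} for $i$. Let $\psi$ be the smooth row function with Laplace transform $\ell(s)/s$, so that $|\psi(0)|=1$. Put $g(t)=\int_0^t\psi(t-t')He^{At'}dt'$. Its Laplace transform is $\ell(s)H(sI-A)^{-1}/s$. Hence, as $t\downarrow0$,
\begin{equation}\label{orders}
g(t)=O(t),\qquad g(t)B_je=\frac{c}{r!}\,t^r+O(t^{r+1}),\qquad g(t)B_i=O(t^{r+1}).
\end{equation}

For a window $[a,b]\subset[0,T]$ of length $\tau<1$, define a statistic and a threshold by
\[
S(z)=\int_a^b\psi(b-t)\,dz(t),\qquad h=\sqrt{(4r+2)\,\tau\log(1/\tau)}.
\]
Integration by parts makes $S$ a continuous linear functional of the path $z$. Variation of constants and the stochastic Fubini theorem give
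\begin{equation}\label{S}
S(Z^u)=g(\tau)x^u_a+\sum_{j'=1}^N\int_a^bg(b-t)B_{j'}u_{j'}(t)dt+M_b,
\end{equation}
where
\[
M_t=\int_a^t\psi(b-t')dV_{t'}+\int_a^tg(b-t')\big(\sigma(t')dW_{t'}+\rho(t')dV_{t'}\big).
\]
The process $M$ is a Gaussian martingale independent of $\cF_a$, with variance rate $1+O(\tau)$. The Gaussian tail estimate gives, for each fixed $y\in\RR$ and uniformly in $a$,
\begin{equation}\label{tail}
\PP(M_b>h+y\sqrt\tau)=\tau^{2r+1+o(1)},\qquad \tau\downarrow0.
\end{equation}

The threshold is chosen for the following reason. To move $S$ by $\sqrt\tau$ costs the witness an energy of order $\tau^{-2r}$, and costs follower $i$ at least the order $\tau^{-2r-2}$. After multiplication by the probability \eqref{tail}, the first cost tends to zero and the second to infinity. The next two lemmas make this precise. They hold for $\tau\le\tau_0$, where $\tau_0$ and the constants $C$ depend only on the data and on the choice made in \eqref{ell}.

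\begin{lemma}\label{suspect}
For every $u\in\cU$,
\begin{equation}\label{rare}
\PP\big(S(Z^u)>h\big)\le C\tau(1+\|u\|^2).
\end{equation}
If $\Gamma\in\cF_a$ and all followers other than $i$ use the zero control on $\Gamma\times[a,b]$, then
\begin{equation}\label{hide}
\PP(\Gamma)\le\tau^{-2r-3/2}\,\PP\big(\Gamma\cap\{S(Z^u)>h\}\big)+C\sqrt\tau\,(1+\|u\|^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\EE\sup_t|x^u_t|^2\le C(1+\|u\|^2)$. By \eqref{orders} and \eqref{S},
\[
\EE|S(Z^u)-M_b|^2\le C\tau^2(1+\|u\|^2).
\]
Chebyshev's inequality and \eqref{tail} with $y=-1$ give \eqref{rare}.

Let $\Gamma'=\Gamma\cap\{|g(\tau)x_a^u|\le\sqrt\tau\}\in\cF_a$. Then $\PP(\Gamma\setminus\Gamma')\le C\tau(1+\|u\|^2)$. By independence and \eqref{tail}, the event $\Gamma'\cap\{M_b>h+2\sqrt\tau\}$ has probability at least $\tau^{2r+3/2}\PP(\Gamma')$. On this event, \eqref{S} shows that either $S(Z^u)>h$ or
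\[
\tau\le\Big|\int_a^bg(b-t)B_iu_i(t)dt\Big|^2\le C\tau^{2r+3}\int_a^b|u_i|^2dt.
\]
The second alternative has probability at most $C\tau^{2r+2}\|u\|^2$. Therefore
\[
\tau^{2r+3/2}\PP(\Gamma')\le\PP\big(\Gamma\cap\{S(Z^u)>h\}\big)+C\tau^{2r+2}\|u\|^2,
\]
which gives \eqref{hide}.
\end{proof}

The witness can keep the statistic below the threshold with probability one, although he does not know the future noise.

\begin{lemma}\label{witness}
Let $\xi$ be an $\cF_a$-measurable random vector in $\RR^n$ with finite moments of all orders. There is an $\FF$-progressive control $\eta$ of follower $j$ on $[a,b]$ such that
\begin{gather}
g(\tau)\xi+\int_a^bg(b-t)B_j\eta(t)dt+M_b<h\quad\text{a.s.},\label{below}\\
\EE\int_a^b|\eta|^2dt\le C\sqrt\tau+C\tau\,\EE|\xi|^{4r+2}.\label{cheap}
\end{gather}
Moreover, $\int_a^b|\eta|^2dt$ has finite moments of all orders.
\end{lemma}

\begin{proof}
Fix $\vartheta\in(0,1)$ with $\sqrt{4r+1}<(1-\vartheta)\sqrt{4r+2}$. Put
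\[
\lambda=\sqrt{(4r+1)\log(1/\tau)},\qquad t_p=b-\vartheta^{2p}\tau\quad(p\ge0).
\]
Let $\Delta_0=g(\tau)\xi$ and $c_0=\sqrt\tau$. For $p\ge1$ let
\[
\Delta_p=M_{t_p}-M_{t_{p-1}},\qquad c_p=(\lambda+p)(\EE\Delta_p^2)^{1/2}.
\]
Since $(\EE\Delta_p^2)^{1/2}\le(1+C\tau)\vartheta^{p-1}\sqrt\tau$ for $p\ge1$, we have for small $\tau$
\begin{equation}\label{caps}
\sum_{p\ge0}c_p\le\sqrt\tau\Big(\frac{(1+C\tau)\lambda}{1-\vartheta}+C\Big)<h.
\end{equation}
At time $t_p$ the witness knows $\Delta_p$. During $[t_p,t_{p+1})$ he cancels its excess over $c_p$, using
\[
\eta(t)=-\frac{(\Delta_p-c_p)^+}{\beta_p}\,e,\qquad \beta_p=\int_{t_p}^{t_{p+1}}g(b-t')B_je\,dt'.
\]
By \eqref{orders}, $|\beta_p|\ge C^{-1}(\vartheta^{2p}\tau)^{r+1}$. Hence
\begin{equation}\label{energy}
\int_a^b|\eta|^2dt\le C\sum_{p\ge0}(\vartheta^{2p}\tau)^{-2r-1}\big((\Delta_p-c_p)^+\big)^2.
\end{equation}

If $\zeta$ is standard normal, $y\ge0$ and $q\ge1$, a shift of the density shows that $\EE((\zeta-y)^+)^{2q}\le C_qe^{-y^2/2}$. Since $e^{-\lambda^2/2}=\tau^{2r+1/2}$, we obtain
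\[
\EE\big((\Delta_p-c_p)^+\big)^{2q}\le C_q\,\tau^{q+2r+1/2}e^{-p^2/2},\qquad p\ge1.
\]
For $p=0$,
\[
\big((\Delta_0-c_0)^+\big)^2\le\tau^{-2r}|\Delta_0|^{4r+2}\le C\tau^{2r+2}|\xi|^{4r+2}.
\]
Inserting these bounds in \eqref{energy} with $q=1$ gives \eqref{cheap}. Minkowski's inequality gives the higher moments, because $\sum_p\vartheta^{-2p(2r+1)}e^{-p^2/(2q)}<\infty$.

Finally, $M$ is continuous and $\eta$ is integrable. So the left side of \eqref{below} equals
\[
\sum_{p\ge0}\big(\Delta_p-(\Delta_p-c_p)^+\big)=\sum_{p\ge0}\min(\Delta_p,c_p),
\]
and \eqref{caps} completes the proof.
\end{proof}

We now place infinitely many tests just before time $T$. Each concerns one property of the past signal. The witness suppresses the statistic exactly when the equilibrium signal has this property. The leader punishes when the actual signal has the property and the statistic exceeds its threshold.

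\begin{theorem}\label{cert}
Suppose that every follower is exposed and none is dominant. For every $(\bar v,\bar u)\in\cP$ and $\ve>0$ there are a strategy $\gamma$ and a profile $u^*\in\cU$ such that
\[
\|\gamma(Z^{u^*})-\bar v\|+\|u^*-\bar u\|\le\ve,
\]
and such that, for every follower $i$ and every $u_i\in\cU_i$,
\begin{equation}\label{deter}
J_i(\gamma;u_i,u^*_{-i})<\infty\quad\Longrightarrow\quad\cT_i(u_i-u_i^*)=0.
\end{equation}
If every follower is also visible, then $u^*$ is an equilibrium for $\gamma$, and each $u_i^*$ is the unique best response to $u^*_{-i}$.
\end{theorem}

\begin{proof}
\emph{Step 1: a regular approximation.} Approximate $\bar v$ by a step process adapted to $Z^{\bar u}$. Then approximate each of its values by a bounded Lipschitz function of finitely many past values of $Z^{\bar u}$. This gives a bounded strategy $\gamma^0$, Lipschitz for the uniform norm of the path, with $\|\gamma^0(Z^{\bar u})-\bar v\|\le\ve/2$. By \eqref{Z}, the map $u\mapsto\gamma^0(Z^u)$ is Lipschitz from $\cU$ to $\cU_0$. So there is $\kappa>0$ such that
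\begin{equation}\label{near}
\|u-\bar u\|\le2\kappa\quad\Longrightarrow\quad\|\gamma^0(Z^u)-\bar v\|+\|u-\bar u\|\le\ve.
\end{equation}
Choose $a_1<T$ and a bounded $u^0\in\cU$ that vanishes on $[a_1,T]$, with $\|u^0-\bar u\|\le\kappa$. Fix times $a_1<a_2<\cdots$ tending to $T$.

\emph{Step 2: the followers' controls.} A \emph{question} is a set of paths
\[
D=\{z:\langle y,z(t)\rangle>\alpha\},\qquad y\in\QQ^l,\quad \alpha\in\QQ,\quad t\in\QQ\cap[0,T).
\]
There are countably many questions. Since $a_k\uparrow T$, we can choose a sequence $(i_k,D_k)$ in which every pair of a follower and a question occurs infinitely often, and in which $D_k$ refers to a time $t\le a_k$.

Set $u^*=u^0$ on $[0,a_1)$. Suppose that $u^*$ is defined on $[0,a_k)$ and that $\int_0^{a_k}|u^*|^2dt$ has all moments finite. The same is then true of $x^{u^*}_{a_k}$. Consider the test for follower $i_k$ on a window $[a_k,b_k]$ of length $\tau_k$, and denote its data by $S_k,h_k,r_k$. Let $\eta_k$ be the control of Lemma \ref{witness} for $\xi=x^{u^*}_{a_k}$. This $\xi$ does not depend on $\tau_k$. By \eqref{cheap}, we can therefore choose $\tau_k\le\min(\tau_0,2^{-k})$ so that
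\[
b_k<a_{k+1},\qquad \EE\int_{a_k}^{b_k}|\eta_k|^2dt\le2^{-k}\kappa^2.
\]
On $[a_k,b_k]$ the witness for $i_k$ uses the control $\one_{D_k}(Z^{u^*})\eta_k$. All other values of $u^*$ on $[a_k,a_{k+1})$ are zero. The indicator is $\cF_{a_k}$-measurable and the moment condition is preserved, so the induction continues. We obtain $u^*\in\cU$ with $\|u^*-\bar u\|\le2\kappa$. By \eqref{S} and \eqref{below},
\begin{equation}\label{silent}
S_k(Z^{u^*})<h_k\quad\text{a.s. on }\{Z^{u^*}\in D_k\}.
\end{equation}

\emph{Step 3: the leader's strategy.} The $k$th \emph{alarm} is the set of paths $E_k=D_k\cap\{S_k>h_k\}$. It is determined by the path up to time $b_k$. For a continuous function $f$ define the seminorms
\[
[f]_i^2=\int_0^T|f(t)|_{Q_i}^2dt+|f(T)|^2_{G_i}.
\]
By a bounded deterministic control $w$ supported in $(b_k,a_{k+1})$, the leader can steer $\chi^w_{a_{k+1}}$ to any point of $\cC$. The same holds for $\chi^w_T$, because $e^{At}\cC=\cC$. As follower $i$ is exposed, the controls with $[\chi^w]_i=0$ form a proper subspace. A real vector space is not a finite union of proper subspaces, so some such $w$ has $[\chi^w]_i>0$ for all $i$.

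Choose an increasing positive sequence $L_k$ with $L_k^2\ge k\,\tau_k^{-2r_k-3/2}$. By scaling, choose successively bounded controls $w_k$ supported in $(b_k,a_{k+1})$ such that
\begin{equation}\label{fines}
[\chi^{w_k}]_i\ge L_k+\sum_{k'<k}[\chi^{w_{k'}}]_i,\qquad 1\le i\le N.
\end{equation}
For $1\le K\le\infty$ define
\begin{equation}\label{gamma}
\gamma^K(t,z)=\gamma^0(t,z)+\sum_{k\le K}\one_{E_k}(z)w_k(t),\qquad \gamma=\gamma^\infty.
\end{equation}
For every $u\in\cU$, \eqref{rare} and the Borel--Cantelli lemma show that a.s.\ only finitely many alarms occur. Thus all the $\gamma^K$ are strategies. By \eqref{silent}, no alarm occurs under $u^*$. Hence $\gamma^K(Z^{u^*})=\gamma^0(Z^{u^*})$, and \eqref{near} gives the required approximation.

\emph{Step 4: deviations.} Let $u=(u_i,u^*_{-i})$, and let $w=\sum_{k\le K}\one_{E_k}(Z^u)w_k$. Under $\gamma^K$ the state is $X=x^u+\chi^{\gamma^0(Z^u)}+\chi^w$. Since $\gamma^0$ is bounded,
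\[
\EE[\chi^w]_i^2\le2J_i(\gamma^K;u)+C(1+\|u\|^2).
\]
From here on, $C$ may depend on $\gamma^0$, but not on $k$, $K$ or $u_i$. Apply \eqref{fines} to the last alarm that contributes to $w$. It shows that $[\chi^w]_i\ge L_k$ on $\{Z^u\in E_k\}$ for $k\le K$. Consequently
\[
L_k^2\,\PP(Z^u\in E_k)\le2J_i(\gamma^K;u)+C(1+\|u\|^2).
\]
Now let $i_k=i$ and $\Gamma=\{Z^u\in D_k,\ Z^{u^*}\notin D_k\}\in\cF_{a_k}$. On $\Gamma$ the witness is idle during $[a_k,b_k]$, and so is every other follower except possibly $i$. Also $\Gamma\cap\{S_k(Z^u)>h_k\}\subset\{Z^u\in E_k\}$. So \eqref{hide} and the choice of $L_k$ and $\tau_k$ give
\begin{equation}\label{key}
\PP\big(Z^u\in D_k,\ Z^{u^*}\notin D_k\big)\le\frac Ck\big(1+\|u\|^2+J_i(\gamma^K;u)\big),\qquad k\le K,\ i_k=i.
\end{equation}

Take $K=\infty$ and suppose that $J_i(\gamma;u)<\infty$. Every pair $(i,D)$ occurs infinitely often, so \eqref{key} gives $\PP(Z^u\in D,\ Z^{u^*}\notin D)=0$ for every question $D$. For any two distinct continuous paths, some question contains the first and not the second. Hence $Z^u=Z^{u^*}$ a.s., which is \eqref{deter}. If follower $i$ is visible, then $\cT_i$ is injective by Lemma \ref{algebra}, and $u_i^*$ is his only control of finite cost.
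\end{proof}

\begin{remark}
The witness never reacts to a deviation, since $u^*$ is a fixed process. Only the leader makes threats. The proof also applies to coalitions. Suppose that a set of followers is not dominant when regarded as one player with the concatenated input matrix. Add tests for this set in Step 2. Then \eqref{key} shows that every joint deviation that changes the signal gives each member an infinite cost.
\end{remark}

The strategy $\gamma$ has finite energy almost surely, but a deviator's expected cost is infinite. This is the limit of a finite effect, as the bounded strategies $\gamma^K$ show.

\begin{theorem}\label{bounded}
Suppose that every follower is exposed and visible and none is dominant. For $K<\infty$, the profile $u^*$ is an $\ve_K$-equilibrium for the bounded strategy $\gamma^K$ in \eqref{gamma}, with the same outcome as for $\gamma$, and $\ve_K\to0$. Moreover, for each $i$,
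\[
\sup\big\{\|u_i-u_i^*\|:\ J_i(\gamma^K;u_i,u^*_{-i})\le J_i(\gamma^K;u^*)\big\}\longrightarrow0\qquad(K\to\infty).
\]
\end{theorem}

\begin{proof}
The number $J_i^*=J_i(\gamma^K;u^*)$ does not depend on $K$. Let $u^K=(u_i^*+\delta^K,u^*_{-i})$ be any sequence with $J_i(\gamma^K;u^K)\le J_i^*$. It suffices to show that $J_i(\gamma^K;u^K)\to J_i^*$ and $\|\delta^K\|\to0$.

Since $R_i>0$, the sequence $\|\delta^K\|$ is bounded. In \eqref{key}, let first $K\to\infty$, and then $k\to\infty$ along the occurrences of a pair $(i,D)$. We find that $\PP(Z^{u^K}\in D,\ Z^{u^*}\notin D)\to0$ for every question $D$. Using both signs of $y$ and a fine finite grid of levels $\alpha$, we conclude that $Z^{u^K}_t-Z^{u^*}_t\to0$ in probability for each rational $t<T$.

The coordinates of these differences have the form $\int_0^T\langle f_p,\delta^K\rangle dt$ for a countable family of deterministic functions $f_p$. By visibility the $f_p$ span a dense subspace of $L^2(0,T;\RR^{m_i})$. Every weak limit point of $\delta^K$ in $\cU_i$ is a.s.\ orthogonal to all $f_p$, so $\delta^K\to0$ weakly. The linear map from an input in $L^2(0,T)$ to the state path in $C([0,T];\RR^n)$ is compact. It is therefore the norm limit of its compositions with the orthogonal projections onto $\mathrm{span}(f_1,\dots,f_p)$. Hence $x^{u^K}\to x^{u^*}$ and $Z^{u^K}\to Z^{u^*}$ uniformly on $[0,T]$, in probability.

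For fixed $k$, \eqref{silent} and the continuity of $S_k$ now give
\[
\PP(Z^{u^K}\in E_k)\le\PP\big(Z^{u^K}\in D_k,\ Z^{u^*}\notin D_k\big)+\PP\big(Z^{u^*}\in D_k,\ S_k(Z^{u^K})>h_k\big)\to0.
\]
By \eqref{rare} the left side is at most $C2^{-k}$, uniformly in $K$. Thus the probability that any alarm occurs tends to zero. Since $\gamma^0$ is Lipschitz, the state under $(\gamma^K,u^K)$ converges uniformly in probability to the state under $(\gamma,u^*)$.

Apply Fatou's lemma to the state part of $J_i$, and weak lower semicontinuity to the control part. Each part has lower limit at least its value at $u^*$, while their sum is at most $J_i^*$. So both parts converge to these values. Convergence of the control part, together with weak convergence, gives $\|\delta^K\|\to0$.
\end{proof}

\section{The Leader's Problem}\label{s4}

We first identify deviations that no cheap threat can deter. A dominant follower can make the whole group appear to be responding obediently to a different realization of the noise. Call a strategy \emph{affine} if $\gamma(t,Z^u)=f(t)+\int_0^tF(t,t')dZ^u_{t'}$ for all $u$, with deterministic square integrable $f$ and $F$.

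\begin{lemma}\label{obstruction}
Let $u^k$ be an $\ve_k$-equilibrium for a strategy $\gamma_k$, where $\ve_k\to0$. Suppose that the outcomes $(v^k,u^k)$ converge in norm to a deterministic pair $(\bar v,\bar u)$. Let $\delta\in L^2(0,T;\RR^{m_i})$. Then
\begin{equation}\label{IC}
J_i(\bar v,\bar u)\le J_i(\bar v,\bar u_i+\delta,\bar u_{-i})
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] follower $i$ is not exposed;
\item[(ii)] $\cT_i\delta=0$;
\item[(iii)] follower $i$ is dominant, and $B_i\delta=\sigma\theta$ for a deterministic square integrable $\theta$;
\item[(iv)] all the $\gamma_k$ are affine.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), $J_i$ does not depend on $v$, because $\chi^v$ takes values in $\cC$. In case (ii), adding $\delta$ to $u_i^k$ changes neither $Z^{u^k}$ nor $v^k$. In both cases \eqref{IC} is the limit of the equilibrium inequality for the deviation $u_i^k+\delta$.

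Consider case (iii). For $\Lambda>0$ put
\[
\Theta_t=\int_0^t\langle\theta,dW\rangle+\frac12\int_0^t|\theta|^2dt',\qquad T_\Lambda=\inf\{t:\Theta_t\ge\Lambda\}\wedge T,
\]
and let $\widehat W_t=W_t+\int_0^{t\wedge T_\Lambda}\theta\,dt'$ and $\delta^\Lambda=\delta\one_{[0,T_\Lambda]}$. By Girsanov's theorem, $(\widehat W,V)$ is a standard Brownian motion under the measure with density $\exp(-\Theta_{T_\Lambda})\ge e^{-\Lambda}$. So under $\PP$ its law is at most $e^\Lambda$ times Wiener measure.

Write an $\FF$-progressive process $\phi$ as a nonanticipative functional of $(W,V)$, and let $\widehat\phi$ be the same functional evaluated at $(\widehat W,V)$. This process is well defined up to null sets, it is progressive, and $\|\widehat\phi\|\le e^{\Lambda/2}\|\phi\|$. Since $(\bar v,\bar u)$ is deterministic, it follows that
\begin{equation}\label{hat}
(\widehat v^k,\widehat u^k)\to(\bar v,\bar u).
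\end{equation}
By Lemma \ref{algebra} there are bounded causal operators $\cK_j$ with $\cT_j=\cT_i\cK_j$. Let follower $i$ deviate to
\[
\widetilde u_i^k=\widehat u_i^k+\delta^\Lambda+\sum_{j\ne i}\cK_j(\widehat u_j^k-u_j^k)\in\cU_i.
\]
The identity $B_i\delta=\sigma\theta$ gives $\widehat{Z^0}=Z^0+\int_0^\cdot\cT_i\delta^\Lambda dt$. Hence, by \eqref{Z},
\[
Z^{(\widetilde u_i^k,u^k_{-i})}=Z^0+\int_0^\cdot\Big(\cT_i\delta^\Lambda+\sum_{j=1}^N\cT_j\widehat u^k_j\Big)dt=\widehat{Z^{u^k}}.
\]
The leader's control after the deviation is therefore $\widehat v^k$, and
\[
J_i(v^k,u^k)\le J_i(\widehat v^k,\widetilde u_i^k,u^k_{-i})+\ve_k.
\]
By \eqref{hat}, $\widetilde u_i^k\to\bar u_i+\delta^\Lambda$. Letting $k\to\infty$ gives \eqref{IC} with $\delta^\Lambda$ in place of $\delta$. Finally $\|\delta^\Lambda-\delta\|\to0$ as $\Lambda\to\infty$.

In case (iv), let $F_k$ be the kernel of $\gamma_k$. By \eqref{Z},
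\begin{equation}\label{affine}
\|\gamma_k(Z^u)-\gamma_k(Z^{u'})\|\le C\|F_k\|_{L^2}\|u-u'\|.
\end{equation}
For a deterministic row function $\phi$, the coefficient of $dV_t$ in $\int_0^T\phi\,dZ^{\bar u}$ is
\[
\phi(t)+\int_t^T\phi(t')He^{A(t'-t)}dt'\,\rho(t).
\]
This Volterra transform of $\phi$ is boundedly invertible on $L^2$. So the variance of the integral is at least $c^2\|\phi\|^2$ for some $c>0$. It follows that $\|\gamma_k(Z^{\bar u})-\bar v\|\ge c\|F_k\|_{L^2}$, and then
\[
\|v^k-\bar v\|\ge\big(c-C\|u^k-\bar u\|\big)\|F_k\|_{L^2}.
\]
Thus $F_k\to0$. By \eqref{affine}, the leader's control after the deviation $u_i^k+\delta$ still converges to $\bar v$, and \eqref{IC} follows.
\end{proof}

Case (iv) shows that Theorem \ref{cert} requires nonlinear strategies. Affine strategies can approach a deterministic plan only if the followers would accept it without any threat. Cases (i)--(iii) complete the main theorem.

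\begin{theorem}\label{main}
Let {\rm(A1)} and {\rm(A2)} hold, and consider the following statements.
\begin{enumerate}
\item[(a)] Every follower is exposed and visible, and no follower is dominant.
\item[(b)] The set $\cE$ of equilibrium outcomes is dense in $\cP$.
\item[(c)] Every element of $\cP$ is a limit of outcomes of $\ve_k$-equilibria for bounded strategies, with $\ve_k\to0$.
\item[(d)] $\JS=\JT$ for every choice of the leader's weights and references.
\end{enumerate}
Then {\rm(a)} implies {\rm(b)}, {\rm(c)} and {\rm(d)}. If {\rm(A3)} holds, the four statements are equivalent.
\end{theorem}

\begin{proof}
Theorems \ref{cert} and \ref{bounded} show that (a) implies (b) and (c). Statement (b) implies (d) because $J_0$ is continuous on $\cU_0\times\cU$.

Let (A3) hold and let (a) fail because of follower $i$. Choose a nonzero $d\in L^2(0,T;\RR^{m_i})$ as follows. If he is not exposed, take any $d$. If he is not visible, take $d\in\ker\cT_i$, using Lemma \ref{algebra}. If he is dominant, take $d=d_i$ from (A3). Let $\bar u_i=\mu d$, and $\bar u_j=0$ for $j\ne i$. Since $R_i>0$, we have $J_i(0,\bar u)>J_i(0,0)$ for large $\mu$.

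Apply Lemma \ref{obstruction} with $\delta=-\mu d$. It shows that $(0,\bar u)\in\cP$ is not a limit of outcomes of $\ve_k$-equilibria with $\ve_k\to0$. Thus (b) and (c) fail. For $J_0=\|v\|^2+\|u-\bar u\|^2$ we get $\JT=0<\JS$, so (d) fails too.
\end{proof}

\begin{corollary}
Let $l\le n$ and $Q_i+G_i\ne0$ for $1\le i\le N$. For Lebesgue almost every $(H,B_0,\dots,B_N)$, statement {\rm(a)} holds if and only if
\[
N\ge2\qquad\text{and}\qquad\max_{1\le i\le N}m_i<l.
\]
\end{corollary}

\begin{proof}
Outside a null set, $(Q_i+G_i)B_0\ne0$ and all matrices $HB_i$ and $[HB_i,HB_j]$, $j\ne i$, have maximal rank. In particular every follower is exposed. Recall that $s\Phi_i(s)\to HB_i$ as $s\to\infty$.

If $m_i<l$, then $HB_i$ is injective, so follower $i$ is visible. For $j\ne i$, a factorization $\Phi_j=\Phi_i\Psi_j$ with $\Psi_j$ proper would give $HB_j=HB_i\Psi_j(\infty)$. This contradicts the rank of $[HB_i,HB_j]$. So $i$ is not dominant when $N\ge2$.

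If $m_i\ge l$, choose a matrix $F$ with $HB_iF=I$. Then $s\Phi_iF$ has a proper inverse, and $\Psi_j=F(s\Phi_iF)^{-1}s\Phi_j$ shows that $i$ is dominant. A single follower is dominant by definition.
\end{proof}

We can also find the value when the sensor misses some inputs. Let $\cN_i=\{\delta\in\cU_i:\cT_i\delta=0\}$ and $\cN=\cN_1\times\dots\times\cN_N$. Let $\cG_i(v,u)$ be the orthogonal projection onto $\cN_i$ of the gradient of $J_i(v,u)$ in $u_i$. Then $\cG=(\cG_i):\cU_0\times\cU\to\cN$ is continuous and affine. By convexity, $\cG(v,u)=0$ means that no follower gains by an invisible deviation. Let $\cM:\cN\to\cN$ be the linear operator $\cM\delta=\cG(0,\delta)-\cG(0,0)$.

\begin{theorem}\label{invisible}
Suppose that every follower is exposed, none is dominant, and $\cM$ is onto. Then $\cE$ is a dense subset of $\cP\cap\{\cG=0\}$. In particular,
\[
\JS=\inf\{J_0(v,u):(v,u)\in\cP,\ \cG(v,u)=0\}.
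\]
\end{theorem}

\begin{proof}
An invisible deviation does not change the leader's control, so $\cG=0$ on $\cE$. Conversely, let $(\bar v,\bar u)\in\cP$ satisfy $\cG(\bar v,\bar u)=0$. Take $\gamma$ and $u^*$ from Theorem \ref{cert}, and put $v^*=\gamma(Z^{u^*})$. Then $\|\cG(v^*,u^*)\|\le C\ve$. By the open mapping theorem there is $\delta\in\cN$ with $\|\delta\|\le C\ve$ and $\cG(v^*,u^*+\delta)=0$. Here $C$ does not depend on $\ve$.

The profile $u'=u^*+\delta$ produces the signal $Z^{u^*}$ and the control $v^*$. For any $u_i\in\cU_i$, the profiles $(u_i,u'_{-i})$ and $(u_i,u^*_{-i})$ produce the same signal, and their states differ by a process with square integrable supremum. So if $J_i(\gamma;u_i,u'_{-i})$ is finite, then so is $J_i(\gamma;u_i,u^*_{-i})$. By \eqref{deter}, $u_i-u_i'\in\cN_i$. Such a deviation brings no gain, since $\cG(v^*,u')=0$. Hence $(v^*,u')\in\cE$, and this outcome is within $C\ve$ of $(\bar v,\bar u)$.
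\end{proof}

\begin{remark}
The operator $\cM$ is coercive, and hence onto, if at most one follower has invisible inputs. The same holds for small $T$, because the state costs contribute $O(T)$ to its norm while $R_i>0$.
\end{remark}

\section{Application to multi-agent formation control}\label{s5}

We apply the criterion to a formation game of the type studied in \cite{Gu08} and \cite[Section 5]{LHSZ24}.

\subsection{Model Formulation}
Robot $0$ is the leader, and robots $1,\dots,N$ are the followers. Robot $j$ has position $q^j\in\RR^\nu$ and state $X^j=(q^j,\dot q^j)$. With $u_0=v$, the dynamics are
\[
dX^j_t=(\mathsf aX^j_t+\mathsf bu_j(t))dt+\varsigma_j\mathsf b\,dW^j_t,\qquad
\mathsf a=\begin{pmatrix}0&I\\0&0\end{pmatrix},\quad \mathsf b=\begin{pmatrix}0\\I\end{pmatrix}.
\]
Here $W=(W^0,\dots,W^N)$, $\varsigma_0\ge0$, and $\varsigma_j>0$ for $j\ge1$. Thus (A3) holds. The desired states $X^{j,d}$ describe motions with a common constant velocity, and $e^j=X^j-X^{j,d}$ are the errors. Given edge weights $\mu_{ij},\omega_{ij}\ge0$, follower $i$ minimizes
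\[
J_i=\EE\Big\{\int_0^T\Big(\sum_{j=0}^N\mu_{ij}|e^i-e^j|^2+|u_i|^2_{R_i}\Big)dt+\sum_{j=0}^N\omega_{ij}|e_T^i-e_T^j|^2\Big\}.
\]
The leader measures a mixture of positions:
\[
dY_t=\sum_{j=0}^NH_jq^j_t\,dt+dV_t,\qquad H_j\in\RR^{l\times\nu}.
\]

\subsection{The Leader's Value}

\begin{corollary}\label{formation}
In this game, $\JS=\JT$ for every cost of the leader if and only if
\begin{enumerate}
\item[(i)] $\mu_{i0}+\omega_{i0}>0$ for every follower $i$;
\item[(ii)] $H_1,\dots,H_N$ are injective;
\item[(iii)] the subspaces $\im H_1,\dots,\im H_N$ are not all equal.
\end{enumerate}
\end{corollary}

\begin{proof}
The subspace $\cC$ is the leader's block of the state, so (i) says that every follower is exposed. Since $\Phi_i=H_i/s^2$, (ii) says that every follower is visible. Follower $i$ is dominant exactly when $\im H_j\subset\im H_i$ for all $j\ge1$. Under (ii) these subspaces have the same dimension, so a dominant follower exists exactly when they coincide. Now apply Theorem \ref{main}.
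\end{proof}

For $N\ge2$, conditions (ii) and (iii) can be met with $l=\nu+1$ channels, and never with fewer. A sensor of the followers' centroid fails, however accurate it is. Adding an arbitrarily weak reading of one coordinate of one follower repairs it.

For two natural costs the value is explicit. Given $Q,G\ge0$ and $R>0$, let
\[
I_j=\EE\Big\{\int_0^T\big(|e^j|_Q^2+|u_j|^2_R\big)dt+|e^j_T|_G^2\Big\}.
\]
By classical LQ theory, the minimum of $I_j$ over all $\FF$-progressive controls is
\[
I_j^*=\langle P(0)e_0^j,e_0^j\rangle+\varsigma_j^2\int_0^T\tr(\mathsf b^\top P\mathsf b)\,dt,
\]
where $\dot P+\mathsf a^\top P+P\mathsf a-P\mathsf bR^{-1}\mathsf b^\top P+Q=0$ and $P(T)=G$.

\begin{corollary}
Let conditions {\rm(i)--(iii)} of Corollary \ref{formation} hold. If $\varsigma_0=0$ and $J_0=\sum_{j=0}^NI_j$, then $\JS=\sum_{j=0}^NI_j^*$. If $J_0=I_0$, then $\JS=I_0^*$ for every $\varsigma_0$ and every $H_0$, including $H_0=0$.
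\end{corollary}

\begin{proof}
It suffices to compute $\JT$, for which the stated numbers are lower bounds. In the first case the minimizer of $I_0$ is deterministic. So the minimizers of $I_0,\dots,I_N$ form an element of $\cP$.

In the second case, approximate the minimizer of $I_0$ in norm by a step process $\sum_{k\ge1}\xi_k\one_{(t_k,t_{k+1}]}$ on a finite partition, with $\xi_k$ square integrable and $\cF_{t_{k-1}}$-measurable. Let $\phi_k$ be a smooth scalar function of unit $L^2$ norm, compactly supported in $(t_{k-1},t_k)$. Put $u_1=\Lambda\sum_k\xi_k\ddot\phi_k$, and $u_j=0$ for $j\ge2$. This displaces $q^1$ by $\Lambda\sum_k\xi_k\phi_k$. If $H_1^\dagger$ is a left inverse of $H_1$, then
\[
\Lambda^{-1}H_1^\dagger\int_0^T\phi_k\,dZ^u=\xi_k+\Lambda^{-1}H_1^\dagger\int_0^T\phi_k\,dZ^0.
\]
The leader knows the left side at time $t_k$ and uses it on $(t_k,t_{k+1}]$. This defines an element of $\cP$. As $\Lambda\to\infty$ her control converges to the step process, and $I_0$ does not depend on $u$.
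\end{proof}

In the second case the leader cares only about her own tracking, as in \cite{LHSZ24}. She then approaches the full-information cost by inducing a follower to signal her control to her through large manoeuvres.

\section{Conclusion}\label{s6}

We have given an algebraic criterion under which a less informed leader loses nothing to the self-interest of her followers, and we have shown that it is exact under (A3). The criterion does not involve the level of noise or the horizon. Apart from exposure and visibility, what matters is whether one follower can imitate all the others on the leader's sensor.

Three limits of the result should be kept in mind. First, we do not prove that the followers' equilibrium is unique. If they all merge into one player, that player is dominant, and under (A3) the conclusion fails. Second, a witness must know what the equilibrium signal would have been. This is automatic for open-loop controls with a common filtration, but followers who cannot observe one another's controls are not covered. Third, the team problem still has a nonclassical information structure in the sense of \cite{W68}, and we compute its value only in the cases of Section \ref{s5}. The leader's value in the presence of a dominant follower is not determined here.

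\appendix
\section{Transfer Matrices over the Ring of Proper Rational Functions}

The following facts belong to the classical theory of causal factorization; see \cite{HH81}. We prove them in the form used above.

\begin{lemma}\label{algebra}
{\rm(i)} Follower $i$ is visible if and only if $\cT_i$ is injective on $L^2(0,T;\RR^{m_i})$.

{\rm(ii)} If he is dominant, then $\cT_j=\cT_i\cK_j$ for bounded causal operators $\cK_j$ between the corresponding $L^2(0,T)$ spaces.

{\rm(iii)} If he is not dominant, then \eqref{ell} holds for some follower $j\ne i$, unit vector $e$, integer $r\ge1$ and proper rational row $\ell$ with $|\ell(\infty)|=1$.
\end{lemma}

\begin{proof}
A proper rational matrix acts on $L^2(0,T)$ as a constant matrix plus convolution with a smooth kernel. This operator is bounded and causal, and products of matrices correspond to compositions. The operator of $\Phi_i$ is $\cT_i$. This proves (ii).

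If $\Phi_i$ has a rational left inverse $L$, then $s^{-p}L$ is proper for some $p$. So $\cT_i\delta=0$ implies that the $p$-fold primitive of $\delta$ vanishes, and hence $\delta=0$. If there is no left inverse, then $\Phi_id=0$ for some nonzero strictly proper rational column $d$. Its inverse Laplace transform is analytic and nonzero, so it restricts to a nonzero element of $\ker\cT_i$. This proves (i).

For (iii), let $\cO$ be the ring of proper rational functions. Its nonzero ideals are the $s^{-p}\cO$, so it is a principal ideal domain. By the Smith normal form, there are matrices $U,U'$, proper with proper inverses, such that $U\Phi_iU'$ is $\mathrm{diag}(s^{-r_1},\dots,s^{-r_p})$ bordered by zeros.

As $i$ is not dominant, some column $\phi=\Phi_je$, with $j\ne i$ and $e$ a coordinate vector, lies outside $\Phi_i\cO^{m_i}$. Equivalently, $U\phi\notin U\Phi_iU'\cO^{m_i}$. So there is an index $k$ such that either $k\le p$ and $(U\phi)_k\notin s^{-r_k}\cO$, or $k>p$ and $(U\phi)_k\ne0$.

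Let $\ell$ be the $k$th row of $U$. Since $U(\infty)$ is invertible, we can rescale it so that $|\ell(\infty)|=1$. The function $\ell\phi$ is nonzero and strictly proper, so $\ell\phi=cs^{-r}+O(s^{-r-1})$ with $c\ne0$ and $r\ge1$. In the first case $r_k\ge r+1$ and $\ell\Phi_i=O(s^{-r_k})$. In the second case $\ell\Phi_i=0$. Both cases give \eqref{ell}.
\end{proof}

\end{document}
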